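\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\newcommand{\degns}{\deg_{\mathrm{NS}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dmin}{d_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Encoding-Independent Nullstellensatz Lower Bounds for Syndrome Exclusion:\\ Prange's Bound over Large Prime Fields and Rational Certificates for Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nullstellensatz certificate of minimum distance refutes the parity equations of a code together with a polynomial encoding of a weight bound. Changing the encoding can turn linear degree into constant degree. We prove lower bounds for all encodings chosen independently of the parity-check matrix, with arbitrary auxiliary variables and redundant constraints. The cost is the dimension of a space, also fixed in advance, that contains the multipliers of the parity equations; for certificates of a given degree it is at most the number of monomials of smaller degree. For random $m\times n$ matrices over prime fields of order at least $n^5$, excluding the nonzero codewords of weight at most $t\le m$ costs more than $\binom nt/\big(3m^2\binom mt\big)$. Up to the factor $3m^2$, this is the number of trials in Prange's information-set algorithm. An encoding with certificates of degree two attains the same exponent for fixed ratios $0<t/n<m/n<1$, and the lower bound extends to recovering a planted error. Both lower bounds follow from a general inequality for Hilbert functions, proved by differentiating with respect to the matrix. For binary codes we consider rational certificates in which parity is written with quotient bits. Certifying linear distance then needs $2^{\Omega(n/\log^2n)}$ available monomials for random codes of fixed rate, and $2^{\Omega(n)}$ for an asymptotically good family of irregular LDPC codes with randomly ordered columns. The results do not cover polynomial calculus or certificates in small positive characteristic.
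\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{light} codeword is a short proof that a linear code has small minimum distance. Proofs that the distance is large are harder to find. An algebraic approach is to state by polynomial equations that $x$ is a nonzero vector of weight at most $t$ with $Hx=0$, and to refute these equations by an identity
\begin{equation}
1=\sum_{j=1}^m a_j\,\ell_j+\sum_{g\in G}b_g\,g .\label{eq:ns}
\end{equation}
Here $\ell_1,\dots,\ell_m$ are the parity equations of the $m\times n$ matrix $H$, and the system $G$ expresses the weight bound. Once finite-dimensional spaces are fixed for the multipliers, finding such a Nullstellensatz certificate is a problem of linear algebra. With $x_i-e_i$ on the left side, the same computation is the linearization (XL) method~\cite{xl} for recovering an error $e$ from its syndrome.

The parity equations come with the code, but $G$ is ours to choose. It may use counters, adders, error-locator polynomials, symmetric functions, case distinctions and any number of redundant constraints. Much work has gone into this choice~\cite{akb,ccmmp,gt26}, and a lower bound for one choice leaves all the others open. We ask what the \emph{best} encoding can achieve, subject only to being written down before $H$ is known.

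Over large prime fields we determine the answer up to lower-order terms in the exponent. It is
\begin{equation}
\Pi(n,m,t)=\binom nt\Big/\binom mt ,\label{eq:prange}
\end{equation}
the expected number of random $m$-sets of coordinates drawn until one contains a given support of size $t$. This is the count behind Prange's information-set algorithm of 1962~\cite{prange}. We also prove lower bounds for all encodings in the binary setting of Aliasgari, Khodaiemehr and Bagheri~\cite{akb}.

\subsection{The Starting Point}
The paper~\cite{akb} studies rational certificates that a binary matrix has no nonempty support of size at most $t$ with at most $b$ odd checks. It compares two encodings of these two bounds, neither of which depends on the entries of $H$. The counting encoding is small, but needs degree linear in $n$ on several families of low-density parity-check (LDPC) codes. The local encoding has certificates of degree $t+b+O(\log d)$ for check degrees at most $d$, but these have $O(n^t)$ terms, like a list of all supports. The authors conclude that the formulation decides whether a proof of low degree exists. Their results leave room for a third encoding with few variables and low degree even when $t$ is proportional to $n$. Sections~\ref{sec:binary} and~\ref{sec:ldpc} show that there is none.

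\subsection{Contributions}
The cost of~\eqref{eq:ns} is measured by the dimension of a space, independent of $H$, that contains the multipliers $a_j$. The generators in $G$ and their multipliers are free of charge.
\begin{enumerate}
\item \emph{A Hilbert-function bound} (Section~\ref{sec:hilbert}). Let $\cS$ be any set of vectors, with Hilbert function $h_\cS$, in characteristic zero or greater than $s$. If a multiplier space has dimension at most $h_\cS(s)/\big(3\binom{m+s}{s+1}\big)$, then all matrices that it refutes on $\cS$ lie on a hypersurface of degree at most $mn(s+1)+s$ (Theorem~\ref{thm:main}). This degree does not depend on the dimension of the space.
\item \emph{Optimality of information sets} (Section~\ref{sec:prange}). Over a prime field of order at least $n^5$, no encoding certifies $\dmin>t$ for more than a fraction $3/n$ of all matrices at cost $\Pi(n,m,t)/(3m^2)$ (Theorem~\ref{thm:prange}). Up to a further factor $n$ in the cost, the same holds for deriving a given coordinate of a planted error (Theorem~\ref{thm:decode}). An encoding with certificates of degree two matches the exponent of the first bound for fixed $0<t/n<m/n<1$. Over sufficiently large prime fields it matches that bound within a polynomial factor (Corollary~\ref{cor:opt}).
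\item \emph{Random binary codes} (Section~\ref{sec:binary}). In the setting of~\cite{akb}, at fixed rate and linear distance, every encoding needs $2^{\Omega(n/\log^2n)}$ monomials below the certificate degree on almost all matrices. With polynomially many variables the degree is $\Omega(n/\log^3n)$ (Corollary~\ref{cor:binary}).
\item \emph{LDPC codes} (Section~\ref{sec:ldpc}). In the same setting the bound is $2^{\Omega(n)}$ for an asymptotically good irregular family with check degrees at most eight and bounded column weights, when the columns are in random order (Corollary~\ref{cor:ldpc}).
\end{enumerate}

\subsection{Positioning and Scope}
The main new argument is the descent in Lemma~\ref{lem:descent}. It turns a dual object found by counting dimensions into a design in the sense of~\cite{buss98}. Differentiating data attached to a generic linear subspace is an old device, used for example in the Grauert--M\"ulich theorem~\cite{gm75}, and our comparison of dimensions resembles the method of shifted partial derivatives~\cite{kayal12}. The upper bound is the covering form of information-set decoding~\cite{cg90}, written as a certificate. Section~\ref{sec:ldpc} rests on known tools: the rank method~\cite{raz90,gal01}, the design for parity equations~\cite{gri98}, and the multiplication of a design by a parity function used by Pitassi and Robere~\cite{pr18}. Its new ingredient is a structure in good LDPC codes to which these tools apply.

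The bounds concern the linear system~\eqref{eq:ns} before any elimination of variables that depends on $H$. They are not bounds on running time, nor on the number of terms of a sparse certificate whose monomials are selected after seeing $H$. They do not cover polynomial calculus, where derived polynomials of low degree may be multiplied again. Some independence of $H$ is necessary, since the multipliers of a single certificate span a space of dimension at most $m$.

\subsection{Related Work}
Polynomial models of syndrome decoding are constructed and analysed by Caminata et al.~\cite{ccmmp} and by Gorla and Trebiani~\cite{gt26}. Briaud and {\O}ygarden~\cite{bo23} give an algebraic attack for errors with one nonzero entry per block, and its assumptions are examined in~\cite{cmsu}. Each of these analyses concerns particular models. Over large fields, variants of Prange's algorithm remain highly competitive~\cite{kl24}. We know of no earlier lower bound for this problem that applies to all models.

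Quantifying over all instance-independent formulations follows Yannakakis~\cite{yan91}. For Nullstellensatz certificates the corresponding objects are span programs~\cite{ps98}. Exponential lower bounds for monotone span programs are known for functions built by composition with gadgets~\cite{pr18,dr20}; they concern worst-case inputs. For one equation the multiplier is forced to be $1/\ell_1$, and rank bounds for this function are due to Forbes, Shpilka, Tzameret and Wigderson~\cite{fstw}. When $m$ exceeds the dimension of a projective variety by exactly one, the matrices with a solution on it form the Chow hypersurface, whose degree bounds the size of determinantal formulas~\cite{es03}. Our systems can have many more equations. Their multipliers are far from unique, and the matrices with a solution have high codimension.

\section{Problem Formulation and Arbitrary Encodings}\label{sec:prelim}

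\subsection{Codes over a Field}
Let $\F$ be a field with algebraic closure $\K$, and let $|x|$ denote Hamming weight. Put
\[
\Sigma_t=\{x\in\F^n:|x|=t\},\qquad \cB_t=\{x\in\F^n:1\le|x|\le t\}.
\]
An \emph{encoding} of a set $\cS\subseteq\F^n$ is a finite set $G\subset\F[x,y]$, with any number of auxiliary variables $y$, such that $x\in\F^n$ lies in $\cS$ exactly when the equations $G(x,y)=0$ have a solution $y$ over $\K$. A \emph{multiplier space} is a finite-dimensional subspace $\cV\subset\F[x,y]$.

For $H\in\F^{m\times n}$ let $\ell_j=\sum_iH_{ji}x_i$. The pair $(G,\cV)$ \emph{certifies} $H$ if~\eqref{eq:ns} holds with $a_1,\dots,a_m\in\cV$ and arbitrary polynomials $b_g$. For $\cS=\cB_t$ this proves $\dmin>t$. The degree of a certificate is the largest degree of one of its products. If $G$ has $\nu$ variables in total, all certificates of degree at most $D$ are covered by one multiplier space of dimension
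\begin{equation}
N(\nu,D)=\binom{\nu+D-1}{\nu}\le(\nu+1)^{D-1},\label{eq:N}
\end{equation}
the number of monomials of degree less than $D$. Throughout, $D\ge1$.

\subsection{Binary Codes and Rational Certificates}
For $H\in\{0,1\}^{m\times n}$ we follow~\cite{akb} and take $\F=\Q$. Check $j$, of degree $d_j$, is represented by
\begin{equation}
L_j=\ell_j-u_j-2\sum_{k<K_j}2^kq_{j,k},\qquad K_j=\big\lceil\log_2(\lfloor d_j/2\rfloor+1)\big\rceil ,\label{eq:parity}
\end{equation}
with a syndrome bit $u_j$ and quotient bits $q_{j,k}$. Fix $1\le t\le n$ and $b\ge0$. A \emph{binary encoding} is a finite set $G\subset\Q[x,u,y]$ such that a Boolean pair $(x,u)$ extends to a zero of $G$ over $\overline\Q$ exactly when $1\le|x|\le t$ and $|u|\le b$. We write $\nu\ge n$ for the number of variables $x,u,y$. The counting, local and mixed encodings of~\cite{akb} all have this form.

Let $E_G(H)$ consist of $G$, the $L_j$, and the axioms $v^2-v$ for the variables $x,u,q$. Let $\degns(E_G(H))$ be the least degree of a rational certificate for this system, or $\infty$ if there is none. For $b=0$ a certificate exists exactly when the binary code of $H$ has $\dmin>t$.

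\subsection{Removing the Auxiliary Variables}
For nonempty $\cS\subseteq\K^n$ let $\K^\cS$ be the ring of functions from $\cS$ to $\K$. Let $R_s\subseteq\K^\cS$ be the space of restrictions of homogeneous polynomials of degree $s$, and put $R_{\le s}=R_0+\dots+R_s$. The \emph{Hilbert function} of $\cS$ is $h_\cS(s)=\dim R_s$. A product of two subspaces means the span of the products of their elements.

A subspace $V\subseteq\K^\cS$ \emph{refutes} a matrix $H\in\K^{m\times n}$ if
\begin{equation}
1=\sum_{j=1}^ma_j\ell_j\quad\text{on }\cS,\qquad\text{for some }a_1,\dots,a_m\in V.\label{eq:refute}
\end{equation}
It then refutes every matrix whose row space contains that of $H$.

\begin{lemma}[Restriction]\label{lem:restrict}
\begin{enumerate}
\item[(a)] Let $G$ encode a set containing $\cS$, and let $\cV$ be a multiplier space. Some $V\subseteq\K^\cS$ with $\dim V\le\dim\cV$ refutes every matrix certified by $(G,\cV)$.
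\item[(b)] Let $G$ be a binary encoding and $\cC_t=\{x\in\{0,1\}^n:1\le|x|\le t\}$. Some $V_D\subseteq\K^{\cC_t}$ with $\dim V_D\le N(\nu,D)$ refutes every binary matrix $H$ with $\degns(E_G(H))\le D$, where $H$ is read as a rational matrix.
\item[(c)] If such an $H$ has check degrees at most $d$, and $\omega_j(x)=\ell_j(x)\bmod2\in\{0,1\}$, then also $1=\sum_ja_j\omega_j$ on $\cC_t$ for some $a_j\in V_D\cdot R_{\le dD}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) For each $x\in\cS$ fix $y(x)$ with $G(x,y(x))=0$. Let $V$ be spanned by the functions $f(x,y(x))$, $f\in\cV$, and substitute $y(x)$ into~\eqref{eq:ns}.

(b) For each $x\in\cC_t$ fix $y(x)$ with $G(x,0,y(x))=0$. Let $V_D$ be spanned by the functions $f(x,0,y(x))$ with $\deg f<D$. The multiplier of $L_j$ has degree less than $D$. Substituting $u=0$, $y=y(x)$ and $q=0$ sends $L_j$ to $\ell_j$ and every other generator to zero.

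(c) Use the same substitution, except that the $q_{j,k}$ become the binary digits of $\lfloor\ell_j(x)/2\rfloor$. Now $L_j$ is sent to $\omega_j$, and the other generators still vanish. Each digit depends on at most $d$ Boolean variables and therefore lies in $R_{\le d}$.
\end{IEEEproof}

We will use the Schwartz--Zippel lemma~\cite{schwartz}: a nonzero polynomial of degree at most $\Delta$ vanishes with probability at most $\Delta/|\Omega|$ at a point with independent coordinates uniform in a finite set $\Omega$.

\section{A Hilbert-Function Bound}\label{sec:hilbert}

\subsection{Statement}
\begin{theorem}[Hilbert-function bound]\label{thm:main}
Let $m,s\ge1$, and let $\K$ have characteristic zero or greater than $s$. Let $\cS\subseteq\K^n$ be nonempty, and let $V\subseteq\K^\cS$ be a subspace with
\begin{equation}
3\binom{m+s}{s+1}\dim V\le h_\cS(s).\label{eq:hyp}
\end{equation}
Then there is a nonzero polynomial $P$ in $mn$ variables, of degree at most $mn(s+1)+s$, such that $P(H)=0$ for every $H\in\K^{m\times n}$ refuted by $V$.
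\end{theorem}

The following calculation motivates~\eqref{eq:hyp}, but is not used in the proof. Suppose that~\eqref{eq:refute} holds for a generic matrix, with $a_j\in V$ depending rationally on $H$. Since $V$ is fixed, derivatives of the $a_j$ with respect to $H$ also take values in $V$. Applying $\sum_j\ell_j\,\partial/\partial H_{ji}$ to~\eqref{eq:refute} expresses $x_i$ as a quadratic form in the $\ell_j$ with coefficients in $V$. After $s$ such steps, all of $R_s$ lies in the span of the products of $V$ with the $\binom{m+s}{s+1}$ monomials of degree $s+1$ in the $\ell_j$. So $V$ is large.

This calculation controls the exceptional matrices only through a determinant, whose degree grows with $\dim V$. To obtain a hypersurface of polynomial degree we work on the dual side.

\subsection{Designs with Polynomial Values}
Let $Z=(Z_{ji})$ be an $m\times n$ matrix of indeterminates, let $A=\K[Z]$, and consider the commutative ring $A\otimes_\K\K^\cS$. For the rest of this section, $\ell_j$ denotes its element $\sum_iZ_{ji}x_i$, and $\ell^\alpha=\prod_j\ell_j^{\alpha_j}$ has degree $\|\alpha\|=\sum_j\alpha_j$. The derivation $\partial_{ji}=\partial/\partial Z_{ji}$ acts on the factor $A$. Thus $\partial_{ji}\ell_j=x_i$, and $\partial_{ji}\ell_{j'}=0$ for $j'\ne j$.

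Every $\K$-linear map $\Lambda:\K^\cS\to A$ extends uniquely to an $A$-linear map $A\otimes\K^\cS\to A$, which we also call $\Lambda$. We say that $\Lambda$ has \emph{degree at most} $\Delta$ if $\deg\Lambda(f)\le\Delta$ for all $f\in\K^\cS$. For $r\ge0$, we call $\Lambda$ an \emph{$r$-design} if
\begin{enumerate}
\item[(D1)] $\Lambda(v\ell^\alpha)=0$ for all $v\in V$ and $\|\alpha\|=r+1$;
\item[(D2)] $\Lambda(f)\ne0$ for some $f\in R_r$.
\end{enumerate}
Both conditions are statements about polynomials in $Z$.

\begin{lemma}[Existence]\label{lem:exist}
If $V\ne0$ satisfies~\eqref{eq:hyp}, there is an $s$-design of degree at most $\Delta=mn(s+1)$.
\end{lemma}
\begin{IEEEproof}
Fix a linear projection $\pi$ of $\K^\cS$ onto $R_s$. We seek $\Lambda=\lambda\circ\pi$, where $\lambda$ maps $R_s$ linearly to the polynomials of degree at most $\Delta$. These maps $\lambda$ form a $\K$-space of dimension
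\[
h_\cS(s)\binom{\Delta+mn}{mn}.
\]
It suffices to impose (D1) for $v$ in a basis of $V$. Each $\Lambda(v\ell^\alpha)$ has degree at most $\Delta+s+1$. So (D1) consists of at most
\[
\dim V\binom{m+s}{s+1}\binom{\Delta+s+1+mn}{mn}
\]
homogeneous linear equations in $\lambda$. Moreover,
\[
\binom{\Delta+s+1+mn}{mn}\Big/\binom{\Delta+mn}{mn}
=\prod_{i=1}^{s+1}\Big(1+\frac{mn}{\Delta+i}\Big)\le\Big(1+\frac1{s+1}\Big)^{s+1}<3 .
\]
By~\eqref{eq:hyp} there are more unknowns than equations, so some solution $\lambda$ is nonzero. Since $\Lambda=\lambda$ on $R_s$, (D2) holds.
\end{IEEEproof}

\subsection{Descent}
\begin{lemma}[Descent]\label{lem:descent}
Let $r\ge1$ be nonzero in $\K$. If there is an $r$-design of degree at most $\Delta$, then there is an $(r-1)$-design of degree at most $\Delta+1$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda$ be the $r$-design.

\emph{Case 1: $\Lambda(\ell_jf_0)\ne0$ for some $j$ and some $f_0\in R_{r-1}$.} Put $\Lambda'(f)=\Lambda(\ell_jf)$, which has degree at most $\Delta+1$. Then $\Lambda'(f_0)\ne0$. For $v\in V$ and $\|\alpha\|=r$ we have $\Lambda'(v\ell^\alpha)=\Lambda(v\ell_j\ell^\alpha)=0$.

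\emph{Case 2: $\Lambda(\ell_jf)=0$ for all $j$ and all $f\in R_{r-1}$.} Since $R_r=R_1\cdot R_{r-1}$, (D2) gives an index $i$ and $f_0\in R_{r-1}$ with $\Lambda(x_if_0)\ne0$. For $f\in\K^\cS$ define
\begin{equation}
\Lambda'(f)=r\,\Lambda(x_if)+\sum_{j=1}^m\partial_{ji}\big(\Lambda(\ell_jf)\big).\label{eq:descent}
\end{equation}
This map has degree at most $\Delta$. At $f=f_0$ each polynomial $\Lambda(\ell_jf_0)$ is zero, so $\Lambda'(f_0)=r\Lambda(x_if_0)\ne0$. This is (D2).

For (D1) we compute the $A$-linear extension of $\Lambda'$. If $F=gf$ with $g\in A$ and $f\in\K^\cS$, the product rule gives
\[
g\,\partial_{ji}\big(\Lambda(\ell_jf)\big)=\partial_{ji}\big(\Lambda(\ell_jF)\big)-\Lambda(\ell_j\,\partial_{ji}F).
\]
By additivity, every $F\in A\otimes\K^\cS$ satisfies
\begin{equation}
\Lambda'(F)=\Lambda\Big(rx_iF-\sum_j\ell_j\,\partial_{ji}F\Big)+\sum_j\partial_{ji}\big(\Lambda(\ell_jF)\big).\label{eq:parts}
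\end{equation}
Take $F=v\ell^\alpha$ with $v\in V$ and $\|\alpha\|=r$. As $v$ does not depend on $Z$, we have $\ell_j\partial_{ji}F=\alpha_jx_iF$. So the first term of~\eqref{eq:parts} vanishes. Each $\Lambda(\ell_jF)$ vanishes by (D1) for $\Lambda$. Hence $\Lambda'(F)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $V=0$, no matrix is refuted and we take $P=1$. Otherwise apply Lemma~\ref{lem:exist}, and then Lemma~\ref{lem:descent} for $r=s,\dots,1$. This gives a $0$-design $\Lambda$ of degree at most $mn(s+1)+s$. Put $P=\Lambda(1)$, which is nonzero by (D2).

Let $V$ refute $H$, so that $1=\sum_{j,i}H_{ji}x_ia_j$ with $a_j\in V$. Apply $\Lambda$ and evaluate at $Z=H$. By (D1),
\[
P(H)=\sum_{j,i}H_{ji}\,\Lambda(x_ia_j)\big|_{Z=H}=\sum_j\Lambda(\ell_ja_j)\big|_{Z=H}=0 .
\]
\end{IEEEproof}

\begin{remark}[Characteristic]\label{rem:char}
Theorem~\ref{thm:main} is false without its assumption on the characteristic. Let $\K=\overline{\F}_2$, $n=2m$ and $\cS=\{x\in\{0,1\}^n:x_1=1\}$. On $\cS$ the square of the $j$-th equation of $H$ is the linear form $\sum_iH_{ji}^2x_i$. The equations and their squares are linearly independent for $H=[\,I\mid\zeta I\,]$ with $\zeta\notin\F_2$, and hence for generic $H$. They then span $x_1=1$. So $V=R_1$, of dimension $n$, refutes a generic matrix. Yet $h_\cS(s)\ge\binom{n-1}s$, and~\eqref{eq:hyp} holds for $s=\lfloor n/4\rfloor$ and large $n$.
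\end{remark}

\section{Optimality of Information Sets}\label{sec:prange}
In this section $1\le t\le m\le n$ and $\Pi=\Pi(n,m,t)$.

\subsection{The Lower Bound}
\begin{lemma}[Hilbert function of the sphere]\label{lem:sphere}
Let $\F$ have characteristic zero or greater than $t^2$, and put $s=t+\lfloor t(t-1)/(m-t+1)\rfloor$. Then $t\le s\le t^2$ and
\[
h_{\Sigma_t}(s)\ge\frac{\Pi}{m^2}\binom{m+s}{s+1}.
\]
\end{lemma}
\begin{IEEEproof}
The bounds on $s$ are immediate. There are $\binom nt\binom{s-1}{t-1}$ monomials of degree $s$ that involve exactly $t$ variables. We claim that they are independent on $\Sigma_t$. On the vectors with a given support $T$ of size $t$, a combination of them equals $g\prod_{i\in T}x_i$, where $g$ collects the coefficients of the monomials with support $T$. Since $\deg g\le s-t<|\F|-1$, it vanishes on all these vectors only if $g=0$. Therefore
\begin{equation}
h_{\Sigma_t}(s)\ge\binom nt\binom{s-1}{t-1}.\label{eq:hlow}
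\end{equation}

Sorting the monomials of degree $s$ in $m$ variables by the size of their support gives
\[
\binom{m+s-1}{s}=\sum_{j=1}^{\min(m,s)}c_j,\qquad c_j=\binom mj\binom{s-1}{j-1},\qquad \frac{c_{j+1}}{c_j}=\frac{(m-j)(s-j)}{j(j+1)} .
\]
The ratio decreases with $j$. By the choice of $s$ it is at most one at $j=t$, and at least one at $j=t-1$ if $t\ge2$. So $c_t$ is a largest term, and
\[
\binom{m+s}{s+1}=\frac{m+s}{s+1}\binom{m+s-1}{s}\le m^2\binom mt\binom{s-1}{t-1}.
\]
Comparison with~\eqref{eq:hlow} finishes the proof.
\end{IEEEproof}

\begin{theorem}[Minimum distance]\label{thm:prange}
Let $\F$ have characteristic zero or greater than $t^2$. Let $G$ encode a set containing $\Sigma_t$, such as $\cB_t$, and let $\dim\cV\le\Pi/(3m^2)$. If the entries of $H$ are independent and uniform in a finite set $\Omega\subseteq\F$, then
\[
\Pr\big[(G,\cV)\text{ certifies }H\big]\le\frac{3mnt^2}{|\Omega|}.
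\]
In particular, for $\Omega=\F=\F_p$ with a prime $p\ge n^5$, the probability is at most $3/n$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:restrict}(a) with $\cS=\Sigma_t$. By Lemma~\ref{lem:sphere}, the resulting space satisfies~\eqref{eq:hyp} for some $s\le t^2$. Theorem~\ref{thm:main} gives a nonzero polynomial of degree at most $mn(t^2+1)+t^2\le3mnt^2$ that vanishes on all certified matrices. The Schwartz--Zippel lemma applies.
\end{IEEEproof}

\subsection{Planted Errors}
In decoding, the system has a solution. For an error $e\in\F^n$, the equations given by its syndrome are $\ell_j(x)-\ell_j(e)$. We say that $(G,\cV)$ \emph{recovers coordinate $i$} if
\begin{equation}
x_i-e_i=\sum_ja_j\,\big(\ell_j(x)-\ell_j(e)\big)+\sum_{g\in G}b_g\,g\qquad\text{with all }a_j\in\cV .\label{eq:recover}
\end{equation}

\begin{theorem}[Decoding]\label{thm:decode}
Let $2\le t\le m<n$, and let $\F$, $G$, $\Omega$ and $H$ be as in Theorem~\ref{thm:prange}. Suppose that $\dim\cV\le\Pi/(3m^2n)$. For every fixed $e\in\F^n$ and every $i$, the pair $(G,\cV)$ recovers coordinate $i$ with probability at most $3mnt^2/|\Omega|$.
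\end{theorem}
\begin{IEEEproof}
Choose $\gamma\in\F\setminus\{0,e_i\}$ and put $\cS=\{x-e:x\in\Sigma_t,\ x_i=\gamma\}$. Substitute a solution $y(x)$ of $G$ into~\eqref{eq:recover} for each of these $x$, and divide by $\gamma-e_i$. As in Lemma~\ref{lem:restrict}(a), we obtain one space $V\subseteq\K^\cS$ with $\dim V\le\dim\cV$ that refutes $H$ whenever~\eqref{eq:recover} holds.

Coordinate $i$ is a nonzero constant on $\cS$, so $R_s=R_{\le s}$ on $\cS$. The dimension of $R_{\le s}$ is unchanged by a translation. Hence $h_\cS(s)$ is at least the Hilbert function of the sphere of radius $t-1$ in $\F^{n-1}$. Also
\[
\Pi(n-1,m,t-1)=\frac{m-t+1}{n}\,\Pi\ge\frac\Pi n .
\]
Lemma~\ref{lem:sphere} with parameters $(n-1,m,t-1)$ therefore gives~\eqref{eq:hyp} for some $s\le t^2$. We conclude as in Theorem~\ref{thm:prange}.
\end{IEEEproof}

\subsection{A Matching Encoding}
\begin{proposition}[Information sets as an encoding]\label{prop:upper}
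Let $p\ge n$ be prime, let $t\le m'\le m$, and put $\Pi'=\Pi(n,m',t)$. There are an encoding $G$ of $\cB_t\subset\F_p^n$ and a multiplier space $\cV$ with $\dim\cV\le mn\Pi'$ that certify a uniform $H\in\F_p^{m\times n}$ with probability at least $1-2n\Pi'p^{m'-m-1}$. The certificates have degree two.
\end{proposition}
\begin{IEEEproof}
A random $m'$-subset of $[n]$ contains a given $t$-set with probability $1/\Pi'$. By a union bound, some family $\mathcal I$ of at most $\Pi'\ln\binom nt+1\le n\Pi'$ such subsets covers every $t$-set. Choose distinct $\theta_1,\dots,\theta_n\in\F_p$. Take auxiliary variables $y_0,\dots,y_{t-1}$, and $z_{I,i}$ for $i\in I\in\mathcal I$. Let $G$ consist of
\[
x_i\Big(\theta_i^t+\sum_{k<t}y_k\theta_i^k\Big)\quad(i\in[n]),\qquad
1-\sum_{I\in\mathcal I}\sum_{i\in I}z_{I,i}x_i,\qquad
z_{I,i}\,x_{i'}\quad(i\in I,\ i'\notin I).
\]
The first generators force $|x|\le t$, because a monic polynomial of degree $t$ has at most $t$ roots. The second forces $x\ne0$. Conversely, let $x\in\cB_t$. Choose the monic polynomial to vanish at $\theta_i$ whenever $x_i\ne0$. Choose one $I$ containing the support and one $i$ in the support, set $z_{I,i}=1/x_i$, and set the other $z$ to zero. So $G$ encodes $\cB_t$.

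Let $\cV$ be the span of the $z_{I,i}$. Suppose that the columns of $H$ in each $I\in\mathcal I$ are independent. For $i\in I$, the variable $x_i$ is then a linear combination of the $\ell_j$ and the $x_{i'}$ with $i'\notin I$. Multiply these expressions by $z_{I,i}$, sum them, and add the second generator. The result is a certificate of degree two with $a_j\in\cV$. Finally, $m'$ random columns are dependent with probability at most $p^{-m}(p^{m'}-1)/(p-1)\le2p^{m'-m-1}$.
\end{IEEEproof}

Let $N^*$ be the least value of $\dim\cV$ over all encodings $G$ of $\cB_t\subset\F_p^n$ and all multiplier spaces $\cV$ such that $(G,\cV)$ certifies at least half of the matrices in $\F_p^{m\times n}$. Let $\mathsf h$ denote binary entropy.

\begin{corollary}[The optimal cost]\label{cor:opt}
Let $n\ge7$, and let $p\ge n^5$ be prime.
\begin{enumerate}
\item[(a)] If $t=\lfloor\delta n\rfloor$ and $m=\lfloor\mu n\rfloor$ for fixed $0<\delta<\mu<1$, then
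\[
\log_2N^*=\big(\mathsf h(\delta)-\mu\,\mathsf h(\delta/\mu)\big)\,n+o(n).
\]
\item[(b)] For all $1\le t\le m\le n$, if also $p\ge4n\Pi$, then $\Pi/(3m^2)<N^*\le mn\Pi$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:prange} gives $N^*>\Pi/(3m^2)$ in both cases. For~(b), use Proposition~\ref{prop:upper} with $m'=m$. For~(a), use it with $m'=m-\lceil2n/\log_2p\rceil=m-o(n)$. Since $\Pi'\le2^n$, the failure probability is at most $2n2^{-n}$. By Stirling's formula, $\log_2\Pi$ and $\log_2\Pi'$ both have the stated value.
\end{IEEEproof}

\section{Random Binary Codes}\label{sec:binary}
A polynomial of the degree given by Theorem~\ref{thm:main} could vanish on all binary matrices. We avoid this by adding rows to $H$, which can only help a certificate. The added rows tie groups of $O(\log n)$ binary columns together, so that each group acts as one column with large random entries. In this section and the next, $\K=\overline\Q$.

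\subsection{Completing a Binary Matrix}
\begin{lemma}[Completion]\label{lem:complete}
Let $r,\kappa\ge1$ satisfy $m+r+(r+1)\kappa\le n$, and put $m'=n-\kappa$. Let $P$ be a nonzero polynomial of degree at most $\Delta$ on $\K^{m'\times n}$. With probability at least $1-(\Delta+1)2^{-r}$, the row space of a uniform $H\in\{0,1\}^{m\times n}$ is contained in that of a matrix $\hat H\in\K^{m'\times n}$ with $P(\hat H)\ne0$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1 (coordinates).} The matrices $X[\,I\mid-\Gamma\,]$, with $X$ invertible and $\Gamma\in\K^{m'\times\kappa}$, are Zariski dense. Fix an invertible $X$ for which $P_1(\Gamma)=P(X[\,I\mid-\Gamma\,])$ is a nonzero polynomial. Write $H=[\,H'\mid H_3\,]$, where $H_3$ has $\kappa$ columns. If $H'\Gamma+H_3=0$, then $H=H'[\,I\mid-\Gamma\,]$. It therefore suffices to find such a $\Gamma$ with $P_1(\Gamma)\ne0$.

\emph{Step 2 (conditioning).} Reveal $H_3$ and the first $m+r$ columns. A fixed nonzero combination of rows vanishes modulo two on the latter with probability $2^{-m-r}$. So with probability at least $1-2^{-r}$ these columns have rank $m$ over $\F_2$, and hence over $\Q$. Condition on any such outcome. Let $H_1$ consist of $m$ independent columns among them, and let $H_2$ consist of the other columns of $H'$. At least $r\kappa$ columns of $H_2$ are unrevealed.

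Split the rows of $\Gamma$ into blocks $U$ and $B$ corresponding to $H_1$ and $H_2$. The polynomial
\[
P_2(Y,B)=P_1\big(-H_1^{-1}(Y+H_3),\,B\big)
\]
is nonzero, has degree at most $\Delta$, and is determined by the revealed columns. The equation $H'\Gamma+H_3=0$ becomes $Y=H_2B$. We must show that $P_2(H_2B,B)$ is a nonzero polynomial in $B$.

\emph{Step 3 (large entries).} Choose $\kappa$ disjoint groups of $r$ unrevealed columns. Let column $l$ of $B_0$ have the entries $1,2,\dots,2^{r-1}$ at the positions of group $l$, and zeros elsewhere. The entries of $Y_0=H_2B_0$ are independent and uniform in $\{0,\dots,2^r-1\}$. Expand
\[
P_2(Y,B_0+\Theta)=\sum_\beta c_\beta(Y)\,\Theta^\beta ,
\]
and fix $\beta$ of least total degree with $c_\beta\ne0$. By minimality, the coefficient of $\Theta^\beta$ in $P_2(Y_0+H_2\Theta,B_0+\Theta)$ is $c_\beta(Y_0)$. It vanishes with probability at most $\Delta2^{-r}$.
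\end{IEEEproof}

\subsection{The Lower Bound}
\begin{theorem}[Random binary codes]\label{thm:binary}
Let $m\ge1$, $r=\lceil4\log_2n\rceil$ and $\kappa=\lfloor(n-m-r)/(r+1)\rfloor$. Let $s$ be an integer with $1\le s\le\min\{t,\kappa/2\}$. Let $G$ be a binary encoding with $\nu$ variables, for any $b\ge0$. If
\[
N(\nu,D)\le\frac1{3n}\exp\Big(\frac{s\kappa}{2n}\Big),
\]
then a uniform $H\in\{0,1\}^{m\times n}$ satisfies $\degns(E_G(H))>D$ with probability at least $1-1/n$.
\end{theorem}
\begin{IEEEproof}
Put $m'=n-\kappa$. The multilinear monomials of degree $s$ are independent on the Boolean vectors of weight $s$, so $h_{\cC_t}(s)\ge\binom ns$. Since $m'+s\le n-\kappa/2$,
\[
\binom ns\Big/\binom{m'+s}{s+1}\ge\frac1n\binom ns\Big/\binom{m'+s-1}{s}\ge\frac1n\Big(\frac n{m'+s}\Big)^s\ge\frac1n\exp\Big(\frac{s\kappa}{2n}\Big).
\]
Thus the space $V_D$ of Lemma~\ref{lem:restrict}(b) satisfies~\eqref{eq:hyp} with $m'$ in place of $m$. Theorem~\ref{thm:main} gives a nonzero polynomial $P$, of degree at most $m'n(s+1)+s\le n^3-1$, that vanishes on all $m'\times n$ matrices refuted by $V_D$.

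If $\degns(E_G(H))\le D$, then $V_D$ refutes $H$, and hence every $\hat H$ whose row space contains that of $H$. By Lemma~\ref{lem:complete}, this has probability at most $n^32^{-r}\le1/n$.
\end{IEEEproof}

\begin{corollary}[Variables against degree]\label{cor:binary}
Fix $0<\mu<1$ and $0<\delta<1/2$ with $\mathsf h(\delta)<\mu$. Let $m=\lfloor\mu n\rfloor$, $t=\lfloor\delta n\rfloor$ and $b=0$. Almost all binary $m\times n$ matrices have $\dmin>t$. However, for large $n$, a binary encoding with certificates of degree at most $D$ for more than a fraction $1/n$ of all these $m\times n$ matrices must satisfy
\[
N(\nu,D)\ge2^{\Omega(n/\log^2n)} .
\]
In particular, bounded degree requires $2^{\Omega(n/\log^2n)}$ variables, and polynomially many variables require degree $\Omega(n/\log^3n)$.
\end{corollary}
\begin{IEEEproof}
The expected number of nonzero codewords of weight at most $t$ is at most $2^{\mathsf h(\delta)n-m}=o(1)$. For the lower bound, apply Theorem~\ref{thm:binary} with $\kappa=\Theta(n/\log n)$ and $s=\lfloor\kappa/2\rfloor$, and then use~\eqref{eq:N}.
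\end{IEEEproof}

\section{LDPC Codes}\label{sec:ldpc}
Lemma~\ref{lem:complete} uses far more randomness than a sparse matrix contains. For LDPC codes we use only the order of the columns. It hides a distinguished set of variable nodes, and a multiplier space has to account for the possible positions of that set.

\subsection{Codes with a Core}
For a set $J$ of rows of a binary matrix $H$, let $\sigma_J\subseteq[n]$ be the support of their sum modulo two. Call $T\subseteq[n]$ a \emph{core of order $k$} if
\begin{equation}
|T\,\triangle\,\sigma_J|\le|T|-|J|\qquad\text{whenever }|J|\le k+1 ,\label{eq:core}
\end{equation}
where $\triangle$ denotes symmetric difference.

\begin{theorem}[Hidden core]\label{thm:core}
Let $H$ have check degrees at most $d$ and a core $T$ of order $k\ge1$. Suppose that $\tau=|T|$ satisfies $\tau\le n/3$ and $\tau<t$. Let $G$ be a binary encoding with $\nu$ variables, for any $b\ge0$. For a uniform permutation $\pi$ of the columns,
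\[
\Pr\big[\degns(E_G(\pi H))\le D\big]\le N(\nu,D)\,2^{dD+1-k}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume $dD<k$, since otherwise the right side exceeds one.

\emph{Step 1 (a polynomial whose degree drops).} For $S\subseteq[n]$ put $\chi_S=\prod_{i\in S}(1-2x_i)$. On Boolean points, $\chi_S\chi_{S'}=\chi_{S\triangle S'}$, and the parity of check $j$ is $\omega_j=(1-\chi_{\sigma_{\{j\}}})/2$. Define
\[
\phi=\sum_{|J|\le k}\chi_{T\triangle\sigma_J}.
\]
By~\eqref{eq:core}, $\phi$ equals $(-2)^\tau\prod_{i\in T}x_i$ plus terms of smaller degree. Fix $j$, and pair each $J\not\ni j$ of size less than $k$ with $J\cup\{j\}$. The sum of the two terms of a pair is annihilated by $\omega_j$. So on Boolean points
\[
2\omega_j\phi=\sum_{|J|=k,\ j\notin J}\big(\chi_{T\triangle\sigma_J}-\chi_{T\triangle\sigma_{J\cup\{j\}}}\big),
\]
which has degree at most $\tau-k$ by~\eqref{eq:core}.

\emph{Step 2 (a common space).} Let $\phi_\pi$ be the corresponding polynomial for $\pi H$ and its core $\pi T$. Call $\pi$ \emph{good} if $\degns(E_G(\pi H))\le D$. For good $\pi$, multiply the identity of Lemma~\ref{lem:restrict}(c) by $\phi_\pi$. By Step~1, the restriction of $\phi_\pi$ to $\cC_t$ lies in
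\[
W=V_D\cdot R_{\le\tau-k+dD},
\]
where a negative index denotes the zero space. The space $W$ does not depend on $\pi$. Since $\binom n{i-1}\le\frac12\binom ni$ for $i\le n/3$,
\[
\dim W\le N(\nu,D)\,2^{dD+1-k}\binom n\tau .
\]

\emph{Step 3 (independence).} Let $f$ be multilinear of degree less than $t$ and zero on $\cC_t$. Its alternating sum over a $t$-dimensional subcube through the origin vanishes, so $f(0)=0$. M\"obius inversion then gives $f=0$. Hence restriction to $\cC_t$ is injective on multilinear polynomials of degree at most $\tau$.

Polynomials $\phi_\pi$ with distinct sets $\pi T$ have distinct top monomials, so their restrictions are independent. Thus at most $\dim W$ sets occur as $\pi T$ with $\pi$ good. The theorem follows because $\pi T$ is uniform among $\binom n\tau$ sets.
\end{IEEEproof}

\subsection{An Asymptotically Good Family}
We need a core that is smaller than the minimum distance. Let $\tau$ be a multiple of seven. A \emph{layer} is the $(\tau/7)\times\tau$ incidence matrix obtained by cutting a uniform permutation of $[\tau]$ into consecutive blocks of seven. Stack three independent layers to form $A_0$, and $w$ further independent layers to form $A_1$. Put
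\begin{equation}
H=\begin{pmatrix}A_0&0\\A_1&I\end{pmatrix},\qquad n=\frac{(w+7)\tau}7,\qquad m=\frac{(w+3)\tau}7 .\label{eq:raptor}
\end{equation}
This is a regular code extended by parity columns of weight one, the shape of a Raptor-like LDPC code~\cite{pbrl}. Check degrees are at most $8$, column weights are at most $w+3$, and the rate is at least $4/(w+7)$.

We use the following case of Gallager's theorem~\cite[Ch.~2]{gallager}: there is a constant $0<\delta_0\le1/2$ such that the binary code with parity-check matrix $A_0$ has distance at least $\delta_0\tau$ with probability $1-o(1)$.

\begin{lemma}[Distance and core]\label{lem:family}
Fix $w\ge2048/\delta_0^2$. There is $\epsilon>0$ such that, with probability $1-o(1)$ as $\tau\to\infty$, the matrix~\eqref{eq:raptor} has $\dmin>2\tau$ and $T=[\tau]$ is a core of order $\lfloor\epsilon\tau\rfloor-1$.
\end{lemma}
\begin{IEEEproof}
\emph{Distance.} A nonzero codeword has the form $(z,A_1z)$ over $\F_2$, with $z\ne0$ and $A_0z=0$. By Gallager's theorem it suffices to consider vectors $z$ of relative weight $\rho\ge\delta_0$. For fixed such $z$, a row of $A_1$ is odd on $z$ with probability
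\[
\tfrac12\big(1-(1-2\rho)^7\big)+O(1/\tau)\ge\delta_0-O(1/\tau).
\]
So $|A_1z|$ has mean at least $\delta_0w\tau/8$ for large $\tau$. A transposition in one permutation affects at most two rows. Revealing the $w\tau$ entries of the permutations one at a time therefore gives a martingale with differences at most two. Azuma's inequality yields
\[
\Pr\big[|A_1z|\le\delta_0w\tau/16\big]\le\exp\big(-\delta_0^2w\tau/2048\big)\le\exp(-\tau).
\]
We have $\delta_0w/16>2$, and a union bound over the $2^\tau$ vectors $z$ proves the claim.

\emph{Core.} Fix a set $J$ of $j\le\tau/14$ rows, and reveal their $7j$ positions in $T$ one at a time. Each is uniform among at least $\tau/2$ columns, so it repeats an earlier position with conditional probability at most $14j/\tau$. The probability that some set of $j$ rows has at least $2j$ repeats is at most
\[
\binom mj\,2^{7j}\Big(\frac{14j}\tau\Big)^{2j}\le\Big(\frac{Cj}\tau\Big)^j ,
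\]
where $C\ge7$ depends only on $w$. Take $\epsilon=1/(2C)$. For $1\le j\le\epsilon\tau$ the right side is at most $2^{-j}$, and for each fixed $j$ it tends to zero. Its sum over this range is therefore $o(1)$.

If $J$ has fewer than $2j$ repeats, at least $3j$ columns of $T$ are met exactly once. So $|\sigma_J\cap T|\ge3j$. Each row has at most one position outside $T$, so $|\sigma_J\setminus T|\le j$. This gives~\eqref{eq:core}.
\end{IEEEproof}

\begin{corollary}[Exponential bound for LDPC codes]\label{cor:ldpc}
There is $c>0$ such that the following holds for large $\tau$. Let $H$ satisfy the conclusions of Lemma~\ref{lem:family}, and take $t=2\tau=\Theta(n)$ and $b=0$. Then $\dmin>t$. For every binary encoding and every $D$ with $N(\nu,D)\le2^{cn}$, at most a fraction $2^{-cn}$ of the column permutations $\pi$ satisfy $\degns(E_G(\pi H))\le D$.
\end{corollary}
\begin{IEEEproof}
Let $k=\lfloor\epsilon\tau\rfloor-1=\Theta(n)$, and suppose that $N(\nu,D)\le2^{k/20}$. Counting multilinear monomials gives $N(\nu,D)\ge2^{\min\{n,D-1\}}$, so $D\le k/20+1$. Since $w\ge14$, we have $\tau\le n/3$. Theorem~\ref{thm:core} with $d=8$ bounds the fraction by $2^{9-k/2}$.
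\end{IEEEproof}

\section{Discussion and Open Problems}
\emph{What an encoding can change.} The separation of~\cite{akb} shows that a poor encoding can make an easy instance hard. Proposition~\ref{prop:upper} shows that, over large prime fields, enough auxiliary variables bring the degree down to two. Degree alone is therefore not a property of the coding problem. In the settings studied here, the number $N(\nu,D)$ of available monomials stays large under every change of encoding.

\emph{Special codes.} Theorem~\ref{thm:main} allows small multiplier spaces for structured families of codes. Under its hypotheses, it forces all matrices of such a family to satisfy a common equation of low degree.

\emph{Open problems.}
\begin{enumerate}
\item Is there an exponential lower bound for all encodings of random binary codes when the certificate is over $\F_2$? By Remark~\ref{rem:char}, Theorem~\ref{thm:main} does not carry over as stated.
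\item Can the factor $\log^2n$ be removed from Corollary~\ref{cor:binary}?
\item Does Corollary~\ref{cor:ldpc} hold for random regular LDPC codes? In a regular matrix a core contains more than half of the columns, so Theorem~\ref{thm:core} does not apply.
\item Does Theorem~\ref{thm:prange} extend to polynomial calculus, with the number of monomials up to the proof degree as the cost?
\end{enumerate}

\section{Conclusion}
Consider Nullstellensatz certificates whose encoding and multiplier space are fixed before the matrix. For random codes over prime fields of order at least $n^5$, with fixed $0<t/n<m/n<1$, the least dimension of a multiplier space that certifies $\dmin>t$ has Prange's exponent. The lower bound comes from the Hilbert function of the set of light vectors, which no encoding can alter. For rational certificates of binary codes, every matrix-independent encoding needs nearly exponentially many available monomials to certify linear distance of random codes, and exponentially many on a family of good LDPC codes with randomly ordered columns.

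\end{document}
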